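# Local Optima of the Variational Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational Gaussian process (VGP) is fit by maximizing a bound with a factorized Gaussian auxiliary model. We ask which local optima of this bound survive unlimited capacity. We study the VGP whose Gaussian process outputs serve as posterior samples, with at least as many latent inputs as latent variables. For regular large-sample posteriors whose limiting covariance has distinct eigenvalues, we prove that the landscape away from zero noise reduces to an explicit function of the noise variance. If the posterior's skewness lies mostly in three-way interactions of its principal components, the objective has a trap. No continuous descent leaves it, whatever the size of the variational data or networks. It retains a constant fraction of the Gaussian approximation's error, although the global infimum is zero. In contrast, for posteriors and models with polynomially bounded scales, unrestricted mappings can descend to an error logarithmic in the dimension over an exponentially small barrier.

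## 1 Introduction

Variational inference turns posterior inference into optimization. Much research has gone into enlarging the family that is optimized over, notably by adding auxiliary variables (Agakov and Barber, 2004; Ranganath et al., 2016). The variational Gaussian process of Tran et al. (2016) takes this idea to its nonparametric limit, warping Gaussian inputs through a mapping of unbounded complexity.

A rich family helps only if optimization can reach its good members. Tran et al. close by asking for a characterization of the local optima that are inherent to their objective. Earlier results suggest that there might be none. The linear version of the analogous auto-encoder objective has no spurious local optima (Lucas et al., 2019). Known bad optima of nonlinear auto-encoders come from particular architectures (Dai et al., 2020). For convex losses, widening a network removes its barriers (Freeman and Bruna, 2017; Venturi et al., 2019).

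In this paper we show that the objective has traps of its own, and we bound how bad they can be. We make three contributions.

1. We compute the limiting landscape for regular large-sample posteriors with distinct principal variances. Away from zero noise, the problem over all measurable mappings reduces to a function $\Phi$ of one variable (Theorem 1).

2. We prove that traps exist in every dimension $d\ge3$ when three-way interactions dominate the skewness (Theorem 2). For a four-category multinomial, the bottom of the trap retains about $5/9$ of the Gaussian approximation's error, and leaving it requires climbing to about $4/7$. The same traps occur in Gaussian variational auto-encoders with a scalar decoder variance.

3. We prove that deep traps occur only near the optimum. If the dimensions and scales are bounded by $M$, a path through unrestricted mappings reaches error $O(\log M)$ and never rises more than $M^{-d}$ above its start (Theorem 3).

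**Technical summary.** The error of the bound is a KL divergence between two joint densities. One is Gaussian in the latent variables, and the other is Gaussian in the latent inputs. At positive noise, a small error forces both to be close to a factor analysis model. We prove this with the sharp rate, so that optimizing the mappings becomes a least squares problem.

Solving that problem reveals a conflict. Near zero noise, adding noise improves the fit to every three-way interaction. Yet the error can be removed completely only by sending the noise to zero. The local slope therefore leads away from the global optimum.

## 2 The variational objective

We first describe the models and posteriors, and then state the limit theorem.

### 2.1 Variational models

Let $p(z)$ be a posterior density on $\mathbb R^d$. Let $\gamma$ be the standard normal density on $\mathbb R^c$, with $c\ge d$. A *model* consists of measurable functions $(f,v,\mu,\tau)$, with $v$ and $\tau$ positive almost everywhere. It defines

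$$Q(\xi,z)=\gamma(\xi)\,\mathcal N(z;f(\xi),v(\xi)\mathbf I),\qquad P(\xi,z)=p(z)\,r(\xi\mid z),$$

where $r(\xi\mid z)=\mathcal N(\xi;\mu(z),\operatorname{diag}\tau(z))$ is the auxiliary model. The auxiliary-variable bound equals the log evidence minus

$$\operatorname{gap}=\operatorname{KL}(Q\,\|\,P).$$

A *finite VGP* is a model in which

$$f(\xi)=K_{\xi s}K_{ss}^{-1}\mathbf t,\qquad v(\xi)=K_{\xi\xi}-K_{\xi s}K_{ss}^{-1}K_{\xi s}^\top$$

for a squared exponential kernel and finitely many variational data $(s_n,\mathbf t_n)$. This is the version used in the universal approximation theorem of Tran et al., where the Gaussian process output is the posterior sample. Its coordinates share one variance because they share one kernel.

A path of models is *continuous* if $(f,v)$ varies continuously in $\gamma$-probability and $(\mu,\tau)$ varies continuously in $p$-probability. Continuous changes of network weights, kernel parameters and variational data with distinct inputs give such paths. A barrier to all continuous paths is therefore a property of the objective itself.

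### 2.2 Large-sample posteriors

**Assumption A.** We have $d\ge2$ and

$$p_\varepsilon(z)=\mathcal N(z;0,\Sigma_\varepsilon)\,e^{\varepsilon W_\varepsilon(z)}.$$

As $\varepsilon\to0$, the diagonal matrices $\Sigma_\varepsilon$ tend to $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where $\lambda_1>\dots>\lambda_d>0$, and $W_\varepsilon\to W$ locally uniformly. For some constant $C$,

$$|W_\varepsilon|+|\nabla W_\varepsilon|\le C(1+|z|)^C,\qquad p_\varepsilon(z)\le Ce^{-|z|/C}.$$

Under $p_0=\mathcal N(0,\Sigma)$, the function $W$ is orthogonal to all polynomials of degree at most two.

This is the usual Laplace expansion with $\varepsilon=n^{-1/2}$. For example, consider a posterior proportional to $e^{-nL_n}$, where the $L_n$ are convex with uniformly bounded third derivatives. Suppose they converge locally in $C^3$ to a function whose Hessian at its minimizer has distinct positive eigenvalues. Center at the mode, rotate to principal axes and rescale by $\sqrt n$. Taylor's theorem gives a cubic $W$, and convexity gives the tail bound. A shift of order $\varepsilon$ removes the linear Hermite component of $W$.

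To leading order, the Gaussian approximation has KL error

$$\Delta=\tfrac12\varepsilon^2\|W\|^2_{L^2(p_0)}.$$

### 2.3 Limiting landscape theorem

The posterior $p_0$ has a curve of exact solutions, given by factor analysis. For $0<t\le\lambda_d$, put

$$y_i=z_i/\sqrt{\lambda_i},\qquad s_i=\sqrt{t/\lambda_i},\qquad \rho_i=\sqrt{1-s_i^2}.$$

Let $G_t$ be the joint density of $(\xi,z)$ under

$$y_i=\rho_i\xi_i+s_i\zeta_i,$$

where $\xi$ and $\zeta$ are independent standard normal vectors. Set $\eta_i=s_i\xi_i-\rho_i\zeta_i$ for $i\le d$, and $\eta_i=\xi_i$ for $i>d$. Then $\eta$ is standard normal and independent of $z$.

The scores obtained by perturbing the two conditionals of $G_t$ form the closed subspaces

$$T_Q=\Big\{\sum_{i\le d}a_i(\xi)\zeta_i+b(\xi)(|\zeta|^2-d)\Big\},\qquad T_P=\Big\{\sum_{j\le c}\big[a_j(z)\eta_j+b_j(z)(\eta_j^2-1)\big]\Big\}$$

of $L^2(G_t)$. Define

$$\Phi(t)=\tfrac12\operatorname{dist}^2(W,\,T_Q+T_P).$$

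Finally, define the *noise level* of a model by $\ell=\mathbb E_\gamma\min\{v(\xi),\lambda_1\}$. It is continuous along continuous paths.

**Theorem 1 (Limiting landscape).** *Under Assumption A, fix $c\ge d$ and let $\varepsilon\to0$ along any sequence.*

*(a) For any models with $\operatorname{gap}=O(\varepsilon^2)$ and $\ell\to t>0$, we have $t\le\lambda_d$ and*

$$\liminf\varepsilon^{-2}\operatorname{gap}\ge\Phi(t).$$

*(b) For each $t\in(0,\lambda_d]$, there are models with $\ell\to t$ and $\varepsilon^{-2}\operatorname{gap}\to\Phi(t)$.*

The proof is in Appendix A. Part (a) places no restriction on the smoothness or size of the mappings.

## 3 Local optima

### 3.1 The cubic landscape

Suppose $W$ is a cubic polynomial, and write

$$W=\sum_{i<j<k}w_{ijk}\,y_iy_jy_k+W_\circ,$$

where $W_\circ$ collects the Hermite terms with a repeated index.

**Proposition 1.** *We have*

$$\Phi_3(t)\le\Phi(t)\le\Phi_3(t)+\tfrac12\|W_\circ\|^2,\qquad \Phi_3(t)=\tfrac12\sum_{i<j<k}w_{ijk}^2\,\phi(t;\lambda_i,\lambda_j,\lambda_k).$$

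*For a triple $(\lambda_1,\lambda_2,\lambda_3)$ and $t<\min_i\lambda_i$, the function $\phi$ equals $\psi/(1+\psi)$, where*

$$\psi(t)=\min_{\sum_i k_i/\lambda_i=1}\left[\sum_{i<j}\frac{(k_i+k_j-t)^2}{(\lambda_i-t)(\lambda_j-t)}+\frac{t\,(k_1+k_2+k_3-t)^2}{\prod_i(\lambda_i-t)}\right].\tag{1}$$

*For every positive triple, $\psi'(0)<0$. For $0<t\le\min_i\lambda_i$, we have $\phi(t)\ge(1+3X^2+4X^3)^{-1}$, where $X=\max_i\lambda_i/t$.*

The proof is in Appendix B. The sign of $\psi'(0)$ does not depend on the spectrum, and this is the source of the traps.

### 3.2 Traps

**Theorem 2 (Inherent traps).** *For every $\kappa>1$ there is $\nu>0$ with the following property. Let Assumption A hold with $d\ge3$, $\lambda_1/\lambda_d\le\kappa$, and a nonzero cubic $W$ satisfying $\|W_\circ\|^2\le\nu\|W\|^2$. Fix $c\ge d$. There are $0<a<b$ such that, for all sufficiently small $\varepsilon$ and some level $H=H_\varepsilon$:*

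1. *Some finite VGP has $\ell>b$ and $\operatorname{gap}\le H-\nu\Delta$.*
2. *Every model with $a\le\ell\le b$ has $\operatorname{gap}\ge H$.*
3. *Every model with $\ell\ge a$ has $\operatorname{gap}\ge\nu\Delta$.*
4. *The infimum of the gap over finite VGPs is zero.*

*Hence a continuous path from the VGP in item 1 cannot reach a gap below $\nu\Delta$ without first rising at least $\nu\Delta$ above its starting value.*

The proof is in Appendix C. How small $\varepsilon$ must be depends on $c$ and on the family of posteriors, but not on the capacity of the mappings.

The theorem also gives local minima in the ordinary sense. Take any compact, continuously parameterized family containing the VGP in item 1. The gap is lower semicontinuous, so it attains its minimum over $\{\ell\ge a\}$. The minimizer has $\ell>b$, and is therefore a local minimizer in the whole family.

The condition on $W_\circ$ holds for most cubics in high dimension. The terms with a repeated index span $d^2$ of the $\binom{d+2}{3}$ dimensions. By Markov's inequality, a uniformly random direction $W$ satisfies the condition with probability at least $1-6/(\nu d)$.

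**Special case: a multinomial.** Index four categories by the vectors $x\in\{\pm1\}^3$ with $x_1x_2x_3=1$. Give them probabilities proportional to $\exp(\sum_i x_i\theta_i/\sqrt{\lambda_i})$. Take a flat prior and $n$ observations split evenly among the categories. The posterior is log-concave, with $W=-y_1y_2y_3$ and $\Delta=1/(2n)$.

As the three distinct $\lambda_i$ approach one,

$$\phi(t)\longrightarrow1-\frac{3(1-t)^2}{7-15t+9t^2}.$$

This curve starts at $4/7$, falls to $5/9$ at $t=1/3$, and then rises to one. Thus, for nearly equal scales and large $n$, the bottom of the trap has gap about $5/(18n)$. Every exit passes through a gap of at least about $2/(7n)$.

**Special case: variational auto-encoders.** If $p$ is a data density, the population objective of a Gaussian auto-encoder (Kingma and Welling, 2014) is a constant minus $\operatorname{KL}(P\,\|\,Q)$. Here the scalar decoder variance may depend on the latent input. Theorems 1 and 2 hold for this divergence too, with "finite VGP" replaced by "model". The proofs cover both directions.

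### 3.3 Descent from large gaps

The traps above have small gaps. The next theorem shows that, at bounded scales, traps with large gaps must be extremely shallow. It needs no approximate normality or unimodality.

**Theorem 3 (Descent to a logarithmic gap).** *Let $c\ge d$, and let $M\ge\max\{c,2\}$ be an integer. Suppose $p$ is positive and continuously differentiable, with*

$$|\nabla\log p(z)|\le M(1+|z|),\qquad p([-M,M]^d)\ge\tfrac12.$$

*Take any model with finite gap such that $v\ge1/M$, $\;1/M\le\tau_j\le M$ and $|\mu(z)|\le M(1+|z|)$. There is a continuous path from it along which the gap never exceeds its initial value by more than $M^{-d}$, and whose final gap is at most $C\log M$. The constant $C$ is absolute.*

The proof is in Appendix D. The path uses discontinuous mappings with exponentially many pieces. It describes the objective and does not give a training algorithm.

## 4 Related work

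The closest results concern Gaussian auto-encoders. Lucas et al. (2019) analyze the linear case. Dai and Wipf (2019) study optima under unlimited capacity and show that the best values are approached as the decoder variance vanishes. Theorem 2 shows that the best value at a given noise level need not improve monotonically on the way there. Dai et al. (2020) construct bad local minima for specific nonlinear decoders. Our barriers hold for all measurable mappings at once.

Rolínek et al. (2019) and Reizinger et al. (2022) show that a factorized encoder favors decoders with orthogonal Jacobian columns at small noise. Sorrenson et al. (2025) discuss obstructions to such decoders. The value $\phi(0)$ reflects this effect. The traps come from its dependence on positive noise.

In variational inference, Plummer et al. (2021) give approximation guarantees for Gaussian process transformations. Soletskyi et al. (2024) study mode collapse for Gaussian mixtures. Our traps occur even for log-concave posteriors.

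Several ideas in the proofs are classical. Densities with Gaussian conditionals in both directions go back to Bhattacharyya (1943); see Arnold et al. (1999). Shekhovtsov et al. (2022) apply this rigidity to auto-encoders. Projection onto sums of tangent spaces is standard in semiparametric statistics (Bickel et al., 1993). Obtaining local minima from a variational limit follows Kohn and Sternberg (1989).

## 5 Discussion

Unlimited capacity does not remove the local optima of the VGP objective. For large-sample posteriors they can be detected from the skewness, through a function of the noise variance alone. Well above the optimum, and at bounded scales, any substantial barrier must come from the parameterization.

This characterization is not complete. We have not shown that a monotone $\Phi$ excludes all traps, or determined whether the logarithm in Theorem 3 is necessary. Theorems 1 and 2 also use the shared variance. It remains open whether a separate kernel amplitude for each coordinate removes the traps.

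## A Proof of Theorem 1

Put $\mathcal A=\operatorname{span}\{1,\xi_j,\xi_j^2\}$ and $\mathcal B=\operatorname{span}\{1,z_i,|z|^2\}$. Every model satisfies

$$\log Q(\xi,\cdot)\in\mathcal B,\qquad \log P(\cdot,z)\in\mathcal A.$$

For part (a), pass to a subsequence attaining the limit inferior, and index it by $n$. We take further subsequences freely.

### A.1 Convergence to factor analysis

Pinsker's inequality gives $\|Q_n-P_n\|_1\to0$. The $z$-marginals of $Q_n$ are therefore tight, so $f_n$ and $v_n$ are bounded in probability. Since $\ell\to t>0$, there are sets $E_n$ inside a fixed ball, with volume bounded below, on which $f_n$, $v_n$ and $1/v_n$ are uniformly bounded.

Fix a ball $B\subset\mathbb R^d$. On $E_n\times B$, the density $Q_n$ is bounded above and below, so $\log P_n-\log Q_n\to0$ in measure there. A quadratic that is bounded on a subset of a fixed ball, of volume bounded below, has bounded coefficients. By Fubini's theorem, the coefficients of $\log P_n(\cdot,z)$ are thus uniformly bounded for $z\in B$ outside a set of vanishing measure. For these $z$, the density $P_n$ is bounded below on every ball of inputs. Hence $\log P_n-\log Q_n\to0$ locally in measure on the whole space.

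Along a subsequence, this convergence holds almost everywhere, and $\log P_n(\cdot,z)$ is bounded in $\mathcal A$ for almost every $z$ in the unit ball. Choose $d+2$ points $z^{(k)}$ at which both properties hold and whose values determine elements of $\mathcal B$. Along a further subsequence, each $\log P_n(\cdot,z^{(k)})$ converges. Interpolation gives $F\in\mathcal A\otimes\mathcal B$ such that

$$\log Q_n(\xi,\cdot)\to F(\xi,\cdot),\qquad \log P_n(\cdot,z)\to F(\cdot,z)\tag{2}$$

coefficientwise, for almost every $\xi$ and $z$ respectively.

Write $F=-a(\xi)|z|^2/2+b(\xi)\cdot z+b_0(\xi)$. Tightness gives $a=\lim1/v_n>0$ almost everywhere. The normalization of $Q_n$ passes to the limit:

$$\log\gamma=b_0+\frac{|b|^2}{2a}+\frac d2\log\frac{2\pi}{a}.$$

So $\log a$ is a rational function. A rational function cannot grow logarithmically along a line, so the polynomial $a$ is constant. Then $|b|^2$ is quadratic, and $b$ is affine.

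By Scheffé's lemma, $Q_n$ converges to a linear Gaussian model with marginal $p_0$. It has the form $z=A\xi+\sqrt{t'}\,\zeta$, with $AA^\top+t'\mathbf I=\Sigma$. Thus $t'\le\lambda_d$, and $\ell\to t$ gives $t'=t$.

Since $F(\cdot,z)\in\mathcal A$, the columns of $A$ are orthogonal. Its nonzero columns are therefore eigenvectors of $\Sigma-t\mathbf I$. The eigenvalues are distinct, so after a signed permutation of the inputs, $e^F=G_t$.

From now on, $G=G_t$, and norms and expectations refer to $G$.

### A.2 The linearized problem

Let $I=\{i\le d:\lambda_i>t\}$, which is nonempty. Put $J=\{1,\dots,c\}\setminus I$ and $K=\{1,\dots,d\}\setminus I$. The set $K$ is empty unless $t=\lambda_d$, when it equals $\{d\}$. Writing $\mathcal P_m$ for polynomials of degree at most $m$, define

$$\Pi_\xi=\mathcal P_2(\xi_I)+\mathcal P_4(\xi_J),\qquad \Pi_z=\mathcal P_2(z_I)+\mathcal P_2(z_K),$$

$$U=T_Q\oplus\Pi_\xi,\qquad V=T_P\oplus\Pi_z,\qquad \mathcal K=U\cap V.$$

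**Lemma 1.**

*(i) Every $k\in\mathcal K$ lies in $\mathcal A\otimes\mathcal B$. It is the sum of a quadratic in $(\xi_I,z_I)$, a quadratic in $(\xi_J,z_K)$ and, when $K=\{d\}$, a term $z_d\sum_{j\in J}\beta_j\xi_j^2$.*

*(ii) There is $c_0>0$ such that $\|u-w\|\ge c_0\operatorname{dist}(u,\mathcal K)$ for all $u\in U$ and $w\in V$.*

*(iii) $\operatorname{dist}^2(W,U+V)=2\Phi(t)$.*

*Proof.* (i) Interpolation gives $k\in\mathcal A\otimes\mathcal B$. We also know that $\mathbb E[k\mid\xi]\in\Pi_\xi$ and $\mathbb E[k\mid z]\in\Pi_z$. For $i\in I$, write $\mathbb E[z_i\mid\xi]=a_i\xi_i$ and $\mathbb E[\xi_i\mid z]=m_iz_i$. Here $a_im_i=\rho_i^2\in(0,1)$. The other conditional means are zero.

The quartic part of $k$ has the form $|z|^2q(\xi)$. It contributes $|A\xi|^2q(\xi)$ to the quartic part of $\mathbb E[k\mid\xi]$, so $q=0$.

Write the cubic part as $\sum_{j,l}\beta_{jl}\xi_j^2z_l+|z|^2\sum_j\theta_j\xi_j$. For $i\in I$ and $j\in J$, the coefficient of $\xi_i^2\xi_j$ in $\mathbb E[k\mid\xi]$ gives $\theta_j=0$. The coefficients of $\xi_i^3$ and $z_i^3$ in the two conditional means give

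$$\beta_{ii}+a_i\theta_i=0,\qquad m_i\beta_{ii}+\theta_i=0.$$

Hence $\theta=0$. The coefficient of $\xi_j^2\xi_l$ now gives $\beta_{jl}=0$ for $l\in I$. That of $z_j^2z_l$ gives $\beta_{jl}=0$ for $j\in I$.

Finally, let $i\in I$. A term $\xi_jz_i$ with $j\in J$ would produce the forbidden monomial $\xi_j\xi_i$. A term $\xi_iz_l$ with $l\in K$ would produce $z_iz_l$.

(ii) The spaces $T_Q$ and $T_P$ are finite orthogonal sums of spaces $\{a(\xi)g(\zeta)\}$ and $\{b(z)h(\eta)\}$, with $g,h$ fixed polynomials. The inner product between two such spaces has kernel $ghG/(\gamma p_0)$ with respect to $\gamma\otimes p_0$. This kernel is square integrable, because $\rho_i<1$ makes $G^2/(\gamma p_0)$ a multiple of a Gaussian density.

The projection from $U$ to $V$ is therefore compact. On $U\cap\mathcal K^\perp$ it attains its norm, which must be less than one. This gives (ii).

(iii) Project onto the functions of $(\xi_I,z)$ that are orthogonal to all quadratics. This projection fixes $W$, annihilates $\Pi_\xi$ and $\Pi_z$, and maps $T_Q$ and $T_P$ into themselves. ∎

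### A.3 The lower bound

Fix a large $R$. Below, $o(1)$ refers to $n\to\infty$ at fixed $R$, and constants $C$ do not depend on $R$. The symbol $\delta$ denotes any nonnegative quantity with $\lim_{R\to\infty}\limsup_n\delta=0$.

By (2), we can choose $X_n\subset\{|\xi|\le R\}$ and $Y_n\subset\{|y|\le R\}$, omitting sets of vanishing measure, on which the convergence in (2) is uniform. Since $\max_i\rho_i<1$,

$$\sup_{\xi\in X_n}G(Y_n^c\mid\xi)+\sup_{z\in Y_n}G(X_n^c\mid z)\le\delta.\tag{3}$$

Let $k_n\in\mathcal K$ minimize $\|\mathbf 1_{X_n}(\log(Q_n/G)-k)\|$. Then $k_n\to0$. Define

$$\widehat G=Ge^{k_n},\qquad u=\mathbf 1_{X_n}\log\frac{Q_n}{\widehat G},\qquad w=\mathbf 1_{Y_n}\log\frac{P_n}{\widehat G},\qquad S=\varepsilon+\|u\|+\|w\|.$$

The normal equations give $u\perp\mathcal K$.

*The function $u$ is close to $U$.* By Lemma 1(i) and Gaussian integration,

$$\pi:=\log\gamma-\log\int\widehat G\,dz\ \in\ \Pi_\xi.$$

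On $X_n$ we have $\int\widehat Ge^u\,dz=\gamma$. The Gaussian log partition function is smooth in its natural parameters. Hence, uniformly on $X_n$,

$$\pi=\mathbb E[u\mid\xi]+o(1)\,\mathbb E[u^2\mid\xi]^{1/2}.$$

Since $\Pi_\xi$ is finite dimensional, $\|\mathbf 1_{X_n^c}\pi\|\le\delta\|\pi\|$. Thus $\|\pi\|\le C\|u\|$, and

$$\tilde u:=u-\mathbb E[u\mid\xi]+\pi\in U,\qquad \|u-\tilde u\|\le\delta S.\tag{4}$$

*The function $w$ is close to $\varepsilon W+V$.* In the same way, uniformly on $Y_n$,

$$\log p_\varepsilon-\log\int\widehat G\,d\xi=\mathbb E[w\mid z]+o(1)\,\mathbb E[w^2\mid z]^{1/2}.$$

If $K$ is empty, the left side equals $\varepsilon W_\varepsilon+\pi'$ for some $\pi'\in\Pi_z$.

If $K=\{d\}$, the same holds up to an error $o(\|u\|)$. To see this, let $\alpha_j$ and $\beta_j$ be the coefficients of $\xi_jz_d$ and $\xi_j^2z_d$ in $k_n$, for $j\in J$. Up to a constant, integrating out $\xi_j$ contributes

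$$\frac{(\alpha_j'+\alpha_jz_d)^2}{2(\omega_j-2\beta_jz_d)}-\frac12\log(\omega_j-2\beta_jz_d),$$

where $\alpha_j'\to0$ and $\omega_j\to1$. On $Y_n$, this differs from its quadratic Taylor polynomial by $o(|\alpha_j\beta_j|+\beta_j^2)$. The coefficients of $\xi_j^3$ and $\xi_j^4$ in $\pi$ are $-(t+o(1))\alpha_j\beta_j$ and $-(t/2+o(1))\beta_j^2$. The error is therefore $o(\|\pi\|)=o(\|u\|)$.

In both cases, the argument for (4) gives

$$\tilde w:=w-\mathbb E[w\mid z]+\pi'\in V,\qquad \|w-\tilde w-\varepsilon W\|\le\delta S.\tag{5}$$

*Conclusion.* Put $D=\mathbf 1_{X_n\times Y_n}\log(P_n/Q_n)$. The $L^4$ and $L^2$ norms of Gaussian quadratics are equivalent. So (3) and the conditional Cauchy–Schwarz inequality give $\|D-(w-u)\|\le\delta S$. With (4) and (5),

$$\|D-(\varepsilon W+\tilde w-\tilde u)\|\le\delta S.\tag{6}$$

The integrand $Q\log(Q/P)-Q+P$ is nonnegative. On $X_n\times Y_n$, both $Q_n/G$ and $P_n/G$ tend uniformly to one. Therefore

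$$\operatorname{gap}\ge(\tfrac12-o(1))\|D\|^2,\tag{7}$$

and $\|D\|\le C\varepsilon$.

Since $u\perp\mathcal K$, Lemma 1(ii), (4) and (6) give $\|u\|\le C\varepsilon+\delta S$. Also $\|w\|\le\|u\|+\|D\|+\delta S$. Hence $S\le C\varepsilon$ for large $R$ and $n$. Now (6) and Lemma 1(iii) give

$$\|D\|\ge\varepsilon\big(\sqrt{2\Phi(t)}-\delta\big).$$

Substitute in (7), and let $n\to\infty$ and then $R\to\infty$. This proves (a).

### A.4 The upper bound

Take $u\in T_Q$ and $w\in T_P$ with bounded coefficient functions. Such elements are dense. Start from the exact factor analysis model for $\Sigma_\varepsilon$ with noise $\min\{t,\lambda_{\min}(\Sigma_\varepsilon)\}$. Perturb its conditional means and log variances by $\varepsilon$ times bounded functions, chosen to give the limiting scores $u$ and $w$.

Then $\varepsilon^{-1}\log(P/Q)\to W+w-u$ pointwise, and it is bounded by a fixed polynomial. Both densities are at most $Ce^{-(|\xi|+|z|)/C}$. Moreover,

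$$Q\log(Q/P)-Q+P\le\max\{P,Q\}\log^2(P/Q).$$

Dominated convergence gives

$$\varepsilon^{-2}\operatorname{gap}\to\tfrac12\|W+w-u\|^2.\tag{8}$$

A diagonal argument proves (b).

Pinsker's inequality, (7) and (8) hold equally for $\operatorname{KL}(P\|Q)$, so the proof covers both directions. ∎

## B Proof of Proposition 1

The spaces $T_Q$ and $T_P$ split by Hermite degree and by parity in each pair $(\xi_i,z_i)$. The least squares problem splits in the same way. The classes containing $W_\circ$ contribute between $0$ and $\|W_\circ\|^2/2$.

Consider the class of degree three that is odd in pairs $1,2,3$. It has the orthonormal basis

$$\chi_S=\prod_{i\in S}\eta_i\prod_{i\notin S}y_i,\qquad S\subset\{1,2,3\}.$$

Here $T_P$ is spanned by the $\chi_S$ with $|S|=1$, and $T_Q$ is spanned by the three products $\zeta_i\xi_j\xi_l$. By definition, $\phi$ is the squared distance from $\chi_\emptyset$ to their sum.

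Let $x_i=t/(\lambda_i-t)$. Then

$$\xi_i=\rho_i(y_i+\sqrt{x_i}\,\eta_i),\qquad \zeta_i=s_i(y_i-\eta_i/\sqrt{x_i}).$$

An element of $T_Q$ with coefficient $\theta\neq0$ on $\chi_\emptyset$ therefore has coefficient

$$\theta\Big(1-\frac1t\sum_{i\in S}k_i\Big)\prod_{i\in S}\sqrt{x_i}$$

on $\chi_S$, for some $k$ with $\sum_ik_i/\lambda_i=1$. After using $T_P$ to cancel the terms with $|S|=1$, the least squared residual is $(1-\theta)^2+\theta^2\psi$, with $\psi$ as in (1). Minimizing over $\theta$ gives $\psi/(1+\psi)$.

*The derivative at zero.* Put $\omega_i=1/\lambda_i$, $\Omega=\omega_1\omega_2\omega_3$ and $\sigma=\sum_i\omega_i$. For $\{i,j,l\}=\{1,2,3\}$, set $h_l=k_i+k_j$ and $m_l=\sigma/2-\omega_l$. The constraint becomes $\sum_lm_lh_l=1$.

At $t=0$ the objective is $\Omega\sum_lh_l^2/\omega_l$. Its unique minimizer is $h_l=m_l\omega_l/N$, where $N=\sum_lm_l^2\omega_l>0$. The objective is strictly convex, so $\psi$ is smooth in $(t,\lambda)$ near $t=0$, and

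$$\psi'(0)=\Omega\sum_l\frac{(\sigma-\omega_l)h_l^2-2h_l}{\omega_l}+\frac\Omega4\Big(\sum_lh_l\Big)^2.$$

Both $\sigma\sum_lh_l^2/\omega_l$ and $2\sum_lh_l/\omega_l$ equal $\sigma/N$. These terms cancel, and the Cauchy–Schwarz inequality gives

$$\psi'(0)=\Omega\Big[\frac14\Big(\sum_lh_l\Big)^2-\sum_lh_l^2\Big]\le-\frac\Omega4\sum_lh_l^2<0.$$

*The lower bound.* The vector

$$\chi_\emptyset-\sum_{i<j}(x_ix_j)^{-1/2}\chi_{\{i,j\}}+2(x_1x_2x_3)^{-1/2}\chi_{\{1,2,3\}}$$

is orthogonal to all six spanning vectors. By continuity, this remains true at $t=\lambda_i$, with $1/x_i=0$. Its inner product with $\chi_\emptyset$ is one, and its squared norm is at most $1+3X^2+4X^3$. ∎

## C Proof of Theorem 2

We need two approximation lemmas. In both, $p=p_\varepsilon$ is fixed.

**Lemma 2.** *Suppose a model has constant variance $v=t$, a mean $f$ of polynomial growth, $|\mu(z)|\le C(1+|z|)$, and $\tau$ bounded above and below. Then finite VGPs approximate its gap and noise level arbitrarily well.*

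*Proof.* Keep $r$ fixed. The gap equals

$$\mathbb E_\gamma\big[g_0(\xi,f(\xi),v(\xi))-\tfrac d2\log v(\xi)\big].$$

Here $g_0$ is continuous in its last two arguments for $v>0$, and is polynomially bounded for $v\le t$. Sums $\sum_nw_ne^{a_n\cdot\xi}$ with distinct nonzero $a_n$ are dense in $L^k(\gamma)$ for every finite $k$. We may therefore assume that $f$ is such a sum.

Use the kernel $te^{-\omega|\xi-\xi'|^2/2}$ and the inputs $s_n=a_n/\omega$. Since $K_{ss}$ is invertible, we can choose outputs for which the conditional mean is $e^{-\omega|\xi|^2/2}f(\xi)$. As $\omega\to0$, this tends to $f$ in every $L^k(\gamma)$. Also $K_{ss}\to t\mathbf I$, and $v\to t$ uniformly on the ball of radius $\min_n|a_n|/(2\omega)$.

It remains to control $\log v$ outside this ball. Put $x=\sqrt\omega(\xi'-\xi)$ and $b_n=(\xi-s_n)/(\sqrt\omega|\xi-s_n|^2)$. The function

$$\xi'\mapsto e^{-|x|^2/2}\prod_n(1+b_n\cdot x)$$

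equals one at $\xi$ and vanishes at every $s_n$. Its norm in the kernel's Hilbert space is at most $C\prod_n(1+|b_n|)$. Hence $v(\xi)\ge C^{-2}\prod_n(1+|b_n|)^{-2}$, and $\|\log v\|_{L^2(\gamma)}=O(\log(1/\omega))$. The complement of the ball has exponentially small probability, so its contribution vanishes. ∎

**Lemma 3.** *The infimum of the gap over finite VGPs is zero. The infimum of $\operatorname{KL}(P\|Q)$ over models is also zero.*

*Proof.* Take $c=d$, since extra inputs can be ignored by $f$ and given their prior under $r$. Let $h\to0$ with $1/h$ an integer, and put $R=\lceil\log^2(1/h)\rceil$.

For each of $\gamma$ and $p$, divide $[-R,R]^d$ into cubes of side $h$. Cut each cube into parallel slabs of mass $h^{d+1}$, discarding the remainder. Pair the slabs $A_k$ of $\gamma$ with the slabs $B_k$ of $p$, discarding any surplus. The discarded mass is $O(\sqrt h)$, and every side has length at least $h^2/C$.

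Let $F_k:A_k\to B_k$ be the increasing diagonal affine bijection. Uniformly for $\xi\in A_k$ and $z\in B_k$,

$$\log\frac{\gamma(\xi)}{p(z)\det F_k'}=o(1).\tag{9}$$

The *core* of a slab is its concentric copy shrunk by the factor $1-h$. Put $\sigma=h^4$ and $v=\sigma^2$. Let $f=F_k$ on the core of $A_k$, and $f=(2R,0,\dots,0)$ elsewhere. Let $r=\mathcal N(F_k^{-1}z,\sigma^2(F_k')^{-2})$ on $B_k$, and $r=\gamma$ elsewhere.

If $\xi$ lies in the core of $A_k$ and $z\in B_k$, the Gaussian exponents cancel, and $\log(Q/P)$ equals the left side of (9). Inputs outside the cores have mass $O(\sqrt h)$. They cost at most a power of $\log(1/h)$, provided $z$ avoids the slabs. All remaining events have probability $O(e^{-1/(Ch^2)})$ and polynomially bounded cost. So the gap tends to zero, and Lemma 2 applies.

For $\operatorname{KL}(P\|Q)$, exchange the roles. Use the above $r$ on the core of $B_k$, and $\mathcal N((2R,0,\dots,0),\sigma^2\mathbf I)$ elsewhere. Generate $z$ from $\mathcal N(F_k\xi,\sigma^2\mathbf I)$ on $A_k$, and from $\mathcal N(0,\mathbf I)$ elsewhere. The same estimates hold. ∎

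*Proof of Theorem 2.* Rescale so that $\lambda_d=1$. By Proposition 1 and compactness of $[1,\kappa]^3$, there are $t_*\in(0,1/2]$ and $c_1>0$, depending only on $\kappa$, such that $\phi'\le-c_1$ on $[0,t_*]$ for every triple.

Put $a=t_*/4$ and $b=t_*/2$. Proposition 1 gives a lower bound $\phi_*(\kappa)>0$ for $\phi$ on $[a,1]$. Choose

$$\nu=\min\{1/2,\ c_1t_*/16,\ \phi_*/4\},\qquad H=\varepsilon^2\Phi_3(b)-\nu\Delta.$$

Since $\sum w_{ijk}^2\ge\|W\|^2/2$,

$$\varepsilon^2\big(\Phi_3(b)-\Phi_3(t_*)\big)\ge4\nu\Delta,\qquad \varepsilon^2\Phi_3\ge2\nu\Delta\ \text{ on }[a,1].$$

Also $\Phi_3\ge\Phi_3(b)$ on $[a,b]$. If item 2 or item 3 failed along a sequence $\varepsilon\to0$, a subsequence with convergent noise levels would contradict Theorem 1(a).

For item 1, apply (8) at $t_*$ and correct only the three-way terms. By Appendix B, this requires no change in the variances. For small $\varepsilon$, Lemma 2 then gives a finite VGP with $\ell>b$ and

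$$\operatorname{gap}\le\varepsilon^2\Phi_3(t_*)+2\nu\Delta\le H-\nu\Delta.$$

Item 4 is Lemma 3. The final assertion follows from the continuity of $\ell$. ∎

## D Proof of Theorem 3

We build a second model inside a region that the first rarely visits, and then move the inputs over in small groups.

**Cells and cubes.** Divide $[-M,M]^d$ into *cells* of side $h=M^{-4}$. On each cell, $\log p$ oscillates by at most one. Call a cell $E$ *heavy* if $p(E)\ge\frac14(h/2M)^d$. The heavy cells have total mass at least $1/4$.

In the first $d$ input coordinates, divide $[-M,M]^d$ into *cubes* of side $h'=h/(8M)$. On each cube, the Gaussian log density oscillates by at most one. Each cube has less mass than any heavy cell. Assign the cubes to heavy cells, moving on from $E$ once it has received mass at least $4p(E)$. Every cube is assigned, and $E$ receives mass at most $5p(E)$.

**Boxes.** A *dyadic box* is obtained from a cell by bisecting coordinates in cyclic order. Its side lengths differ by a factor of at most two. Let $N$ be a power of two, to be chosen below. Among the $N$ dyadic boxes of relative volume $1/N$ in $E$, let $D_E$ be the box $D$ minimizing

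$$\mathbb E_{Q_{\rm old}}\big[(1+|\xi|^2)\mathbf 1_{D}(z)\big].$$

Give each cube $A$ assigned to $E$ a dyadic box $B_A\subset D_E$. Its relative volume in $D_E$ is the largest power of two not exceeding $\gamma(A)/(5p(E))$. These volumes sum to at most one, so by Kraft's inequality the boxes can be chosen disjoint.

**The new conditionals.** Let $F_A$ map $A$, by a diagonal affine map, onto $B_A$ shrunk about its center by the factor $1-1/(2d)$. Let $\sigma_A$ be the shortest side of $B_A$ divided by $M^2$.

On $A$, the new generator is $\mathcal N(F_A\xi_{1:d},\sigma_A^2\mathbf I)$. On $B_A$, the new auxiliary model is $\mathcal N(F_A^{-1}z,\sigma_A^2(F_A')^{-2})$ in the first $d$ coordinates and standard normal in the rest. The inputs outside all cubes form one more group, with new generator $\mathcal N(0,\mathbf I)$ and no box.

The first $d$ new auxiliary standard deviations lie between $h'/(2M^2)$ and $2h'/M^2$. Thus any $r$ pieced together from the old and new auxiliary models satisfies

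$$|\log r(\xi\mid z)|\le M^C(1+|\xi|^2+|z|^2),\tag{10}$$

with $C$ independent of $N$.

**The cost to old inputs.** Switching $r$ on any part of $B_A$ costs the old generator at most

$$\kappa_A=M^{C_0}\,\mathbb E_{Q_{\rm old}}\big[(1+|\xi|^2)\mathbf 1_{B_A}(z)\big],$$

for an absolute constant $C_0$. Let $N$ be the least power of two exceeding $M^{C_0}(1+c)$. The choice of $D_E$ gives $\sum_A\kappa_A\le1$. Since $v\ge1/M$, we also have $\kappa_A\le M^{d/2}h^d\le M^{-d}$. For the outer group, put $\kappa_A=0$.

**The cost of moved inputs.** Suppose $r$ has been switched on $B_A$, and an input in $A$ uses the new generator. If $z\in B_A$, the Gaussian exponents cancel. Writing $\gamma_d$ for the standard normal density on $\mathbb R^d$,

$$\log\frac QP=\log\frac{\gamma_d(\xi_{1:d})}{p(z)\det F_A'}\le\log(20e^2N).$$

The noise leaves $B_A$ with probability at most $2de^{-M^2/32}$. The outer group has mass at most $2de^{-M^2/2}$. On these events we use (10), together with $-\log p(z)\le M^C(1+|z|^2)$ and $d\log(1/\sigma_A)\le M^C$. By the Cauchy–Schwarz inequality, their total contribution is at most an absolute constant.

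Hence there is a function $g'$ with $\mathbb E_\gamma g'\le\log N+C$ that bounds $\mathbb E_Q[\log(Q/P)\mid\xi]$ for every moved input, whichever other boxes have been switched.

**The path.** Let $g(\xi)=\mathbb E_Q[\log(Q/P)\mid\xi]$ for the original model, so that $\mathbb E_\gamma g$ is the initial gap. Process, one at a time, the groups for which

$$\int_A(g-g')_+\,d\gamma>\kappa_A.$$

For each, first switch $r$ on $B_A$ behind a moving hyperplane. Then switch the generator on $A\cap\{g>g'\}$ in the same way. This gives a continuous path.

The first sweep raises our upper bound on the gap by at most $\kappa_A\le M^{-d}$. The second lowers it monotonically, by more than $\kappa_A$. So the gap never exceeds its initial value by more than $M^{-d}$. At the end it is at most

$$\mathbb E_\gamma g+\sum_A\kappa_A-\mathbb E_\gamma(g-g')_+\le1+\mathbb E_\gamma g'\le C\log M.\qquad∎$$
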